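# On the Recombination of Wide Multilinear Neural Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural module networks are built so that modules trained in some arrangements can be reused in others. We determine when gradient descent achieves this for wide multilinear modules in known tree layouts, with each training layout seen on all of its inputs. Training is by gradient flow on the cross-entropy from Gaussian weights, and width tends to infinity before training time.

Densely wired modules obey an exact law. Their logits vanish on every layout that cannot be obtained from the training set by substituting subtrees. If the target operations are invertible in each argument, every other layout is eventually solved. For a fixed library with exponentially many layouts, this law has a sharp consequence: among the $N$ layouts of size $n$, at least $N^{1/2-o(1)}$ uniformly random ones are needed, and $N^{1/2+o(1)}$ suffice for invertible operations.

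Block-sparse wiring, with blocks at least as wide as the number of states, needs only polynomially many layouts in $n$, for arbitrary operations. The degree of the polynomial depends on the library and the block width. In this setting, sparsity is a task-agnostic bias that reduces the data needed for systematic generalization from exponential to polynomial.

## 1 Introduction

A person who knows a few operations can evaluate expressions that they have never seen. This ability is called *systematic generalization*. Neural module networks imitate it by assigning a trainable module to each operation and connecting the modules as the expression dictates (Andreas et al., 2016). However, jointly trained modules may work only beside the partners they were trained with.

Jarvis et al. (2023) asked what makes modules specialize. They studied linear modules on data with both compositional features and one-hot identity features, and showed that a module which sees the identity features relies on them. They proposed that systematicity is the exploitation of lower-rank sub-structure. They left open whether a bias that is not tailored to the task could produce it, and suggested sparsity as a candidate.

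Their modules run side by side, so their analysis does not say which new compositions a trained network can execute. We answer that question for multilinear modules composed in trees, and use the answer to assess sparsity. In particular:

- We construct the infinite-width, feature-learning limit of networks whose modules are tensors of any order.
- We show that a dense network in this limit has zero logits outside the substitution closure of its training set. For operations that are invertible in each argument, it eventually solves the entire closure.
- We show that the closure of uniformly random programs of a given size passes from negligible to complete at about the square root of the number of such programs.
- We show that block-sparse networks with a fixed library and a large enough fixed block width generalize from polynomially many programs, whatever the operations are.

## 2 Background

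Bahdanau et al. (2019) found that the generalization of module networks is sensitive to both layout and training combinations. Existing theory treats gated linear pathways under alignment assumptions (Saxe et al., 2022), identifiability in hypernetworks (Schug et al., 2024), and fixed representations (Lippl & Stachenfeld, 2025).

Substitution is an old principle of grammar induction (Angluin, 1982; Sakakibara, 1992; Clark & Eyraud, 2007), closely related to the folding of Stallings (1983). Andreas (2020) used it to augment data. The closest work on what networks learn is by Chang et al. (2026). They define a substitution-based coverage set, show experimentally that it predicts generalization, and bound the data needed for coverage in a two-hop task. Their fragments must give equal labels, whereas our closure ignores labels. Van Rossem & Saxe (2025) describe state merging in recurrent networks with an effective model. We derive a substitution rule from the training dynamics themselves.

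Feature-learning limits for weight matrices are due to Yang & Hu (2021). Chizat et al. (2024) identify the limit of a deep linear network with a deterministic infinite network. We follow their strategy for tensors, using a tree version of Voiculescu's (1991) Fock space. The diagrams that survive resemble the melonic diagrams of random tensor theory (Bonzom et al., 2011).

Our square-root threshold parallels the density $1/2$ transition for random groups (Gromov, 1993). Its proof uses the intermediate-scale argument of Aizenman & Lebowitz (1988).

## 3 A Space of Tasks with Reusable Modules

A *library* $\Sigma$ is a finite set of operation symbols $f$, with arities $1\le r_f\le d$. A *program*, or layout, is a rooted ordered tree whose internal nodes are operations and whose leaves are input slots $V$. Its *size* is its number of operations, and $\ell(w)$ is its number of leaves.

A *teacher* assigns to each symbol a map $f^*:[q]^{r_f}\to[q]$, where $q\ge2$. A program $w$ then computes a value $w^*(x)$ on each input $x\in[q]^{\ell(w)}$.

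An operation is *invertible* if it is a bijection in each argument when the others are fixed. Examples are permutations, modular addition and subtraction, group products, and arbitrary Latin squares.

The **dense network** of width $h$ has the following weights:

- a tensor $\theta_f\in(\mathbb R^h)^{\otimes(r_f+1)}$ for each $f$, with output port $0$ and input ports $1,\dots,r_f$;
- input embeddings $V_x\in\mathbb R^h$ and readouts $U_y\in\mathbb R^h$, for $x,y\in[q]$.

The logit $F(w;x,y)$ is the contraction of these tensors along $w$, with the embedded inputs at the leaves and $U_y$ above the root. Every occurrence of $f$ uses the same tensor. All entries start as independent $\mathcal N(0,\sigma^2/h)$ variables, where $\sigma>0$ is fixed.

Given a finite nonempty set $S$ of training programs, all weights follow gradient flow on

$$\mathcal L=\sum_{z\in S}q^{-\ell(z)}\sum_x\Big(\log\sum_y e^{F(z;x,y)}-F(z;x,z^*(x))\Big).\tag{1}$$

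The network *solves* $w$ if, on every input, the correct logit exceeds all others by more than $1$.

### 3.1 Systematicity as Closure under Substitution

A *context* $s$ is a program with one hole, possibly just the hole itself. We write $s[p]$ for the result of filling it with $p$.

**Definition 3.1.** A set $\Lambda$ of programs is *closed* if

$$s[p],\ s[p'],\ s'[p']\in\Lambda\quad\Longrightarrow\quad s'[p]\in\Lambda.$$

The *substitution closure* $\mathrm{cl}(S)$ is the smallest closed set containing $S$.

For example, treat names as unary modules applied to input slots. The closure of loves(John, Bill), loves(Mary, Bill) and loves(Bill, Mary) contains loves(Bill, John), although John was never an object. The closure of loves(John, Mary) alone contains nothing else.

## 4 Learning Dynamics in Wide Multilinear Networks

Regard $V_x$ and $U_y$ as symbols with a single port. A *term* is a tree of symbols with one dangling edge. Recursively, it has the form $(f,j;(\tau_i)_{i\ne j})$, where port $j$ of $f$ dangles and a term $\tau_i$ is attached at each other port.

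Let $H$ be the Hilbert space with an orthonormal basis $e_\tau$ indexed by terms. Define isometries $C_{f,j}$ and bounded multilinear forms $G_f$ by

$$C_{f,j}\Big(\bigotimes_{i\ne j}e_{\tau_i}\Big)=e_{(f,j;(\tau_i))},\qquad G_f(\xi_0,\dots,\xi_r)=\sigma\sum_{j=0}^{r}\Big\langle \xi_j,\ C_{f,j}\bigotimes_{i\ne j}\xi_i\Big\rangle.\tag{2}$$

For a one-port symbol, $G_f$ is the vector $\sigma e_f$. The *limit network* has weights $G_f+\Delta_f$, where the square-summable tensors $\Delta_f$ start at zero and follow gradient flow on (1).

**Proposition 4.1.** *The limit flow exists for all time. For each fixed time and program, the logits of the dense network converge in probability to those of the limit network as $h\to\infty$.*

*Proof Sketch:* A leading Wick pairing of a forest always pairs two adjacent copies of a tensor, joined at the same port. Cancelling them gives a recursion that the forms (2) also satisfy. Dimension-free estimates carry the convergence along the flow. Appendix B gives the proof.

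At initialization, distinct programs have orthogonal hidden states in this limit. A wide dense network therefore creates the identity features of Jarvis et al. even when the data contain none. We next determine how much of this orthogonality training removes.

## 5 The Extent of Systematicity in Dense Networks

Write $F_t$ for the logits of the limit network at time $t$.

**Theorem 5.1.** *Let $S$ be any finite nonempty training set and $w$ any program.*

*(a) For every teacher, if $w\notin\mathrm{cl}(S)$ then $F_t(w;x,y)=0$ for all $t,x,y$.*

*(b) If the teacher's operations are invertible and $w\in\mathrm{cl}(S)$, then*

$$F_t(w;x,y)=\mu_t(w)\big(\mathbf 1[y=w^*(x)]-1/q\big),$$

*where $\mu_t(w)$ is positive for $t>0$, is nondecreasing, and tends to infinity.*

*Proof Sketch:* The closure determines an orthogonal decomposition of $H$ that every gradient respects, which gives (a). For (b), we embed the teacher's tensors in $H$ and show that the remaining directions never reach the readout. The dynamics then reduce to a system with nonnegative coordinates. Training makes the two messages crossing each edge have equal supports, and substitution preserves this property. Appendix C gives the proof.

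For invertible teachers, the probability assigned to the correct answer thus tends to $1$ on the closure and stays at $1/q$ elsewhere. This boundary depends on neither the teacher nor $\sigma$.

Well-chosen data can be very small. The program $V$ and the $|\Sigma|$ programs $f(V,\dots,V)$ have every program, of every depth, in their closure. Random programs of a fixed size behave very differently.

**Theorem 5.2.** *Fix a library other than a single unary operation, and fix $0<\varepsilon<1/2$. Let $N=e^{\Theta(n)}$ be the number of programs of size $n$. Draw $m$ training programs and a test program $w$ independently and uniformly from them. As $n\to\infty$:*

*(a) If $m\le N^{1/2-\varepsilon}$, then $\Pr[w\in\mathrm{cl}(S)]\le N^{-\varepsilon/2+o(1)}$.*

*(b) If $m\ge N^{1/2+\varepsilon}$, then $\mathrm{cl}(S)$ contains all $N$ programs with probability tending to one.*

*Proof Sketch:* First allow only large subtrees to be substituted. A derived program, together with a bounded minimal set that generates it, can be cut into boundedly many pieces that each occur twice. This halves their description length. Counting then shows that, below the square root, small subtrees never become interchangeable and the test program is missed. Above it, shared contexts merge all subprograms of each size. Appendix D gives the proof.

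So a wide dense network starts to generalize only at about the sample size where whole programs start to repeat. Part (a) applies to every teacher, however simple.

## 6 Sparsity and Network Architecture

Now restrict each module to be block diagonal, with $K$ blocks of width $b$. This **sparse network** consists of $K$ independently initialized copies of the width-$b$ network, which we call *columns*. Its logits are $K^{-1/2}\sum_jF_{\theta^j}$, and all weights follow gradient flow on (1).

The dense limit was $K=1$, $b\to\infty$. Here $b$ is fixed and $K$ grows. Each column has $P=2qb+\sum_f b^{r_f+1}$ parameters.

**Theorem 6.1.** *Fix the library, $q$ and $b$. Take any teacher and any distribution on programs of size at most $n$, where $n\ge1$. Put $D=(dn+3)^P$, and let $\varepsilon,\delta\in(0,1)$.*

*(a) There is a constant $C$, depending only on the library, $q$ and $b$, with the following property. Suppose that*

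$$m\ge \frac C\varepsilon\Big(D\big(n+\log\tfrac1\varepsilon\big)+\log\tfrac1\delta\Big)$$

*training programs are drawn independently. With probability at least $1-\delta$, every sparse network that solves them solves a fresh program with probability at least $1-\varepsilon$. This holds simultaneously for all $K$ and all weights.*

*(b) If $b\ge q$, then for every $S$ there is a time $t_0$ such that, for all sufficiently large $K$, gradient flow solves all of $S$ at all times $t\ge t_0$ with probability at least $1-\delta$.*

*Proof Sketch:* Each logit of a column is a polynomial of degree at most $dn+2$ in $P$ variables. A sum of columns is a linear functional on this space of polynomials, so adding columns cannot raise the rank above $D$. Adding columns does help optimization, because most of them stay near their initial values and keep supplying a descent direction. Appendix E gives the proof.

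Theorems 5.1(a), 5.2(a) and 6.1 together give the separation.

**Corollary 6.2.** *In the setting of Theorem 5.2, fix any teacher and any $b\ge q$. Let width, and then training time, tend to infinity. The sparse network solves an expected fraction at least $1-\varepsilon$ of the programs from a number of examples polynomial in $n$. The dense network solves an exponentially small expected fraction whenever $m\le N^{1/2-\varepsilon}$.*

## 7 Discussion

These results support two proposals of Jarvis et al. (2023) in networks that compose their modules. Low rank is what gives the sparse network its guarantee, and sparsity provides that low rank knowing only a bound on the number of states. They also show that a correct modular layout is not enough. The dense network is given the true layout, shares its modules and learns features, yet it needs exponentially many random programs.

The results have several limits.

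- The dense limit takes width to infinity at a fixed dataset and time. We give no rate, and do not exclude generalization at times that grow with width.
- Outside the closure we prove that the logits vanish. We do not study the ordering of their finite-width fluctuations.
- The polynomial in Theorem 6.1 has large degree. Part (b) uses a kernel-like scaling, although part (a) holds however the network is trained.
- The modules are multilinear and the layouts are known. Biases, residual connections and nonlinearities may lead to different closures, and identifying these is a natural next problem.

## Appendix A: The Structure of Closed Sets

In this appendix the alphabet may contain several symbols of arity zero, such as $V$.

Let $\Lambda$ be nonempty and closed. Join a program $p$ to a context $s$ whenever $s[p]\in\Lambda$. By closedness, each connected component that contains an edge is complete bipartite. We call these components *categories*.

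Every edge of a program in $\Lambda$, including its output edge, splits the program as $s[p]$ and so has a category. Let $u$ be the category of the trivial context. The *rule* of a node is its symbol together with the categories at its ports.

**Lemma A.1.** *There is a set $Q$ containing the categories, with an invertible operation for each symbol (a point, for arity zero), such that $\Lambda=\{w:\mathrm{val}(w)=u\}$. In a program of $\Lambda$, the value at each edge is its category. Conversely, every set of this form is closed.*

*Proof.* Two rules with the same symbol that agree at all ports other than $j$ also agree at $j$. To see this, take a program containing each rule. One port at a time, replace the branches of the second program at the ports $i\neq j$ by those of the first. Each replacement stays in $\Lambda$. The two branches at port $j$ now have a common complement, so they have the same category.

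We complete these partial operations freely, following Evans (1951). Whenever values at all ports but $j$ belong to no tuple of $f$, add a fresh point at port $j$, together with the resulting tuple. It remains true that all coordinates but one determine the last. Repeating this countably often gives invertible operations on a set $Q$.

Programs of $\Lambda$ evaluate by their original rules, so they have value $u$. For the reverse inclusion, we show by induction that every program $p$ either belongs to the category $\mathrm{val}(p)$, or has a value that was created at a port $0$.

- Suppose the tuple at the root of $p$ is an added one. By induction its fresh point is not at an input port, so it is the output.
- Suppose the tuple is an original rule. Then the children belong to its input categories. Substituting them into a program where that rule occurs shows that $p$ belongs to the output category.

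Hence $\mathrm{val}(p)=u$ implies $p\in\Lambda$.

For the converse, contexts act bijectively on $Q$. So $s[p],s[p']\in\Lambda$ forces $\mathrm{val}(p)=\mathrm{val}(p')$, which gives closedness. ∎

**Lemma A.2.** *Let $|A|\ge2$ and $w\in\mathrm{cl}(A)$. Suppose a rule $e$ of $\mathrm{cl}(A)$ occurs exactly once in $z\in A$, and occurs neither in $w$ nor in the rest of $A$. Then $w\in\mathrm{cl}(A\setminus\{z\})$.*

*Proof.* Take $(Q,u)$ for $\mathrm{cl}(A)$ and $(Q',u')$ for $\mathrm{cl}(A\setminus\{z\})$. Use the product operations on $Q\times Q'$, with one change: whenever the first coordinate uses $e$, apply a permutation $\pi$ to the second coordinate of the output. These operations are still invertible.

The rule $e$ occurs once in $z$, and the context above it acts bijectively on $Q'$. We can therefore choose $\pi$ so that $z$ has value $(u,u')$. The rest of $A$ has this value as well. By closedness, so does $w$. Since $w$ does not use $e$, its value in the unmodified $Q'$ is $u'$. ∎

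## Appendix B: Proof of Proposition 4.1

### B.1 Initial contractions

A *closed forest* is a finite forest whose nodes carry symbols, with one edge at each port. Its value is the full contraction of the corresponding tensors.

**Lemma B.1.** *The value of a closed forest at Gaussian initialization converges in $L^2$ to its value under the forms (2).*

*Proof.* By scaling, take $\sigma=1$. Call an edge a *mirror* if it joins the same port of two nodes with the same symbol. To *cancel* it, delete both nodes and join the two edges at each remaining pair of corresponding ports. The result is again a closed forest.

Suppose the forest $\Phi$ has $v$ nodes. Wick's formula writes its expected value as a sum over pairings of nodes with equal symbols. A pairing identifies indices at corresponding ports, and so groups the edges into loops. It contributes $h^{\#\text{loops}-v/2}$.

A one-edge loop is a mirror whose ends are paired. Cancelling it removes one loop and two nodes, and leaves the exponent unchanged. If a nonempty forest has no such loop, the exponent is negative, because there are fewer than $v$ edges.

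Hence the expectation tends to the number $M(\Phi)$ of pairings with exponent zero. For nonempty $\Phi$, each of these pairs the ends of some mirror. Inclusion–exclusion gives

$$M(\Phi)=\sum_{E}(-1)^{|E|+1}M(\Phi/E),\qquad M(\emptyset)=1,\tag{3}$$

where $E$ ranges over nonempty sets of vertex-disjoint mirrors and $\Phi/E$ is the result of cancelling them.

Under (2), the value of $\Phi$ counts labelings of the following kind. Each edge carries a term. Each node $f$ points to one port $j$, whose term must be $(f,j;\ldots)$ formed from the terms at its other ports.

Both ends of an edge with a largest term must point to it, and such an edge is a mirror. Labelings in which both ends of a given mirror point to it correspond bijectively to labelings of the cancelled forest. Mirrors of this kind are vertex-disjoint, since each node points only once. So the number of labelings also satisfies (3), and equals $M(\Phi)$ by induction.

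The number of labelings is multiplicative over components. Applying the result to two copies of $\Phi$ shows that the variance tends to zero. ∎

### B.2 Training

Give tensors the norm $\|\theta\|=\sup|\theta(\xi_0,\dots,\xi_r)|$ over unit vectors. At initialization, each such evaluation is $\mathcal N(0,\sigma^2/h)$. A union bound over a product of $1/(2r+2)$-nets, of size $e^{O(h)}$, bounds the initial norms by a constant with probability tending to one. Also $\|G_f\|\le\sigma(r+1)$.

Each node contributes a rank-one tensor to the gradient of a logit, namely the product of the contractions of the branches at its ports. Thus, on norm-bounded sets, $\nabla\mathcal L$ is bounded and Lipschitz into the Frobenius norm. The constants do not depend on the underlying space.

The energy identity gives

$$\|\theta(t)-\theta(0)\|_{\rm Frob}^2\le t\int_0^t\|\dot\theta\|_{\rm Frob}^2\le t\,\mathcal L(0).\tag{4}$$

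So the flows exist globally. On a fixed time interval, Euler's method with $k$ steps approximates their logits to within $O(1/k)$, uniformly in $h$ and on $H$.

By induction, each Euler iterate is its initial tensor plus a finite combination of tensor products of terms evaluated at initialization. The coefficients are continuous functions of finitely many initial closed-forest values, and these functions are the same in every space. The induction step holds because replacing a node by a rank-one tensor splits a tree into smaller trees.

Lemma B.1 therefore gives convergence of the logits after $k$ steps. Letting $k\to\infty$ proves the proposition. ∎

## Appendix C: Proof of Theorem 5.1

We include the readout node in each program. Cutting an edge then leaves two *halves*.

### C.1 Outside the closure

Take $(Q,u)$ for $\mathrm{cl}(S)$ from Lemma A.1, and assign each term a degree in $Q$:

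- $V_x$ has degree $\mathrm{val}(V)$, and $U_y$ has degree $u$;
- $(f,j;(\tau_i))$ has the unique degree that completes the degrees of the $\tau_i$ to a tuple of $f$.

Call the weights *graded* if each $\theta_f$ is supported on tuples of terms whose degrees form a tuple of $f$, and each $V_x$ and $U_y$ is supported in its own degree. The initial weights (2) are graded.

With graded weights, invertibility implies that the contraction of any half is supported in a single degree. In a training program, both halves at an edge have the degree given by that edge's value. Hence the gradient is graded. Graded tensors form a closed linear subspace, so the flow stays graded.

If $w\notin\mathrm{cl}(S)$, its final hidden state has degree $\mathrm{val}(w)\ne u$. It is therefore orthogonal to every $U_y$. This proves (a).

### C.2 Factoring out the teacher

Assume now that the teacher is invertible. Let $E\subset\mathbb R^q$ be the vectors with sum zero, and let $\Pi$ be the projection onto $E$. Define

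$$T_f(y,x_1,\dots,x_r)=q^{-(r-1)/2}\big(\mathbf 1[y=f^*(x)]-1/q\big).$$

By invertibility, the indicator tensor sums to one along each port, and its flattening at any port has Gram matrix $q^{r-1}I$. Hence $T_f\in E^{\otimes(r+1)}$, and each flattening $T_f^j:E\to E^{\otimes r}$ is an isometry.

Contracting these tensors along a program gives

$$T_w(y,x)=\lambda_w\big(\mathbf 1[y=w^*(x)]-1/q\big),\qquad\lambda_w=q^{-(\ell(w)-1)/2},$$

where $T_V=\Pi$.

Let $H^\circ,C^\circ,G^\circ$ be the construction of Section 4 with two unindexed one-port symbols $V$ and $U$. For each of its terms, define an isometry $J_\tau:E\to H$ by

$$J_Va=\sum_xa_xe_{V_x},\qquad J_Ua=\sum_ya_ye_{U_y},\qquad J_{(f,j;(\tau_i))}=C_{f,j}\Big(\bigotimes_{i\ne j}J_{\tau_i}\Big)T_f^j.$$

The range of $J_\tau$ uses only terms that become $\tau$ when their indices are erased. So these maps combine into an isometry $J:H^\circ\otimes E\to H$. Write $\xi\odot a=J(\xi\otimes a)$, and let $\mathcal A$ be the range of $J$. From (2),

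$$G_f(\xi_0\odot a_0,\dots,\xi_r\odot a_r)=G_f^\circ(\xi_0,\dots,\xi_r)\,T_f(a_0,\dots,a_r).\tag{5}$$

When $G_f$ is contracted at all ports but $j$, call summand $j$ of (2) the *creation*, and summand $l\ne j$ the *removal at $l$*. The part of a vector in $\mathcal A$ with root $(f,l)$ lies in $C_{f,l}(\mathcal A^{\otimes r})$. This gives the following fact.

**(R)** If the argument at port $l$ lies in $\mathcal A$, then the removal at $l$ lies in $\mathcal A$. It vanishes if any other argument is orthogonal to $\mathcal A$.

Consider weights of the form

$$\theta_f=G_f+J^{\otimes(r+1)}(\delta_f\otimes T_f),\quad V_x=\sigma e_{V_x}+\delta_V\odot\Pi e_x,\quad U_y=\sigma e_{U_y}+\delta_U\odot\Pi e_y.\tag{6}$$

The *reduced network* on $H^\circ$ has weights $\theta_f^\circ=G_f^\circ+\delta_f$, for $f\in\Sigma\cup\{V,U\}$. Let $\xi_p$ be its contraction on a half $p$, and let $c(w)$ be its scalar value on a program $w$.

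**Logits.** Let $\mathcal B$ consist of the vectors that are orthogonal to $\mathcal A$ and supported on terms $V_x$ or $(f,0;\ldots)$ with $f\in\Sigma$. We claim that, on input $x$, the hidden state of each subprogram $p$ lies in

$$\lambda_p\,\xi_p\odot\Pi e_{p^*(x)}+\mathcal B.$$

This holds at the leaves. At an operation node, expand by multilinearity into cases where each argument is in $\mathcal A$ or in $\mathcal B$.

- If some argument is in $\mathcal B$, the creation lies in $\mathcal B$ and the learned part vanishes. Every removal also vanishes, either by (R) or because $\mathcal B$ has no component with root $(f,l)$ for $l\ge1$.
- If all arguments are in $\mathcal A$, the removals and the learned part lie in $\mathcal A$. The creation lies in $\mathcal A+\mathcal B$, because projection onto $\mathcal A$ preserves the root of a term. Equation (5) identifies the $\mathcal A$-component as the claimed one.

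This proves the claim. Since $U_y\perp\mathcal B$, we obtain

$$F(w;x,y)=c(w)\,T_w(y,x).\tag{7}$$

**Gradients.** Substituting (7) into the softmax gives

$$\frac{\partial\mathcal L}{\partial F(z;x,y)}=-\beta_zT_z(y,x),\qquad\beta_z=\frac{\lambda_z}{e^{\lambda_zc(z)}+q-1}>0.$$

Fix a half $p$ and $a\in E$. Sum the network's contraction on $p$ over the indices at its one-port nodes, weighting by the teacher's contraction on $p$ with $a$ at the dangling edge. Call the result $X_p(a)$.

We claim that $X_p(a)=\xi_p\odot a$. For a single node this follows from (6). In the induction step, the weighted creation lies in $\mathcal A$ by the definition of $J$, and so do the removals and the learned part. Equation (5) and $(T_f^j)^\top T_f^j=I$ then give the claim.

Consider an operation node of $z$ with branches $p_0,\dots,p_r$. Its contribution to the negative gradient is therefore

$$\beta_zJ^{\otimes(r+1)}\big((\xi_{p_0}\otimes\dots\otimes\xi_{p_r})\otimes T_f\big).$$

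Similarly, a leaf with complementary half $p$ contributes $\beta_z\,\xi_p\odot\Pi e_x$ to $\dot V_x$, and likewise for the readout. Hence (6) solves the limit flow whenever

$$\dot\delta_f=\sum_{z\in S}\beta_z\sum_{\text{nodes }f\text{ of }z}\xi_{p_0}\otimes\dots\otimes\xi_{p_r},\qquad\delta_f(0)=0.\tag{8}$$

System (8) is gradient flow on the nonnegative function

$$\frac1{q-1}\sum_z\log\big(1+(q-1)e^{-\lambda_zc(z)}\big),$$

so it has a global solution. By uniqueness, (6)–(8) describe the limit network, with $\mu_t(w)=\lambda_wc_t(w)$.

### C.3 Positivity on the closure

The forms $G_f^\circ$ have nonnegative coordinates, and $\beta_z>0$. Picard iteration in (8) shows that all coordinates of $\theta_f^\circ$ and $\xi_p$ are nonnegative and nondecreasing. In particular, $\xi_p$ is at least a positive constant times $e_p$.

The vector field is analytic, so these coordinates are analytic in $t$. Each is therefore either identically zero or positive for all $t>0$.

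Let $Z(p)$ be the support of $\xi_p$ for $t>0$. Because no cancellation is possible, $Z(p)$ is determined by the root of $p$ and the supports of its branches. Call a program *coherent* if, at each of its edges, the two halves have equal supports.

*Training programs are coherent.* Cut $z\in S$ into halves $p$ and $s$, and let $p_i$ be the branches at the root of $p$. Keeping a single contribution in (8) gives, coordinatewise,

$$\xi_p(t)\ge\int_0^t\beta_z(t')\,\xi_s(t')\prod_i\langle\xi_{p_i}(t'),\xi_{p_i}(t)\rangle\,dt'.\tag{9}$$

Thus $Z(s)\subseteq Z(p)$. Exchanging the halves gives equality.

*Coherent programs form a closed set.* Suppose $s[p]$, $s[p']$ and $s'[p']$ are coherent. Then $Z(p)=Z(s)=Z(p')=Z(s')$. At an edge of $s'[p]$ inside $s'$, the supports are the same as in $s'[p']$. At an edge inside $p$, they are the same as in $s[p]$. So $s'[p]$ is coherent.

Every $w\in\mathrm{cl}(S)$ is therefore coherent. At its output edge, $Z(w)=Z(U)$, and this set contains the term $U$. Put $\varphi(t)=\langle\theta_U^\circ(t),e_U\rangle\ge\sigma$. Then

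$$c_t(w)\ge\varphi(t)\,\langle\xi_w(t),e_U\rangle>0\qquad(t>0).\tag{10}$$

### C.4 Divergence of the margins

By (10) and monotonicity, it remains to prove that $\varphi\to\infty$. Write $\alpha=\|\theta_U^\circ\|\ge\sigma$. Below, $C$ denotes constants independent of time.

Equation (8) gives $\frac d{dt}\alpha^2=2\sum_z\beta_zc(z)$. At each node of $z$, nonnegativity gives $\delta_f(\xi_{p_0},\dots,\xi_{p_r})\le c(z)$. Hence

$$\tfrac d{dt}\|\delta_f\|_{\rm Frob}^2\le C\,\tfrac d{dt}\alpha^2,\qquad\text{and so}\qquad\|\theta_f^\circ\|\le C\alpha.$$

Also $\dot c(z)\ge\beta_z\|\xi_z\|^2$, which is bounded below as long as $c(z)$ is bounded. Thus $c(z)\to\infty$ for each $z\in S$, and therefore $\alpha\to\infty$.

Let $Y_z$ be the product of $\|\xi_p\|$ over the children $p$ of the root of $z$, with $Y_V=1$. Define

$$M_z(t)=\int_0^t\beta_zY_z^2,\qquad I(t)=\sum_z\int_0^t\beta_zY_z.$$

Since $\dot\alpha\le\sum_z\beta_z\|\xi_z\|\le C\alpha\dot I$, we have $\alpha\le\sigma e^{CI}$. It follows that $I\to\infty$ and that $M_z\le Y_zI\le e^{C(1+I)}$.

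Applying (9) at the output edge gives $\langle\xi_z,e_U\rangle\ge\sigma M_z$. Hence $\dot\varphi\ge\sigma\sum_z\beta_zM_z$. By Cauchy–Schwarz,

$$\big(I(t)-I(1)\big)^2\le\Big(\sum_z\int_1^t\beta_zM_z\Big)\Big(\sum_z\int_1^t\frac{\dot M_z}{M_z}\Big)\le C\varphi(t)\big(1+I(t)\big).$$

Since $I\to\infty$, this forces $\varphi\to\infty$, which proves (b). ∎

## Appendix D: Proof of Theorem 5.2

Let $a_j$ be the number of programs of size $j$. Grafting at the leftmost leaf gives $a_{i+j}\ge a_ia_j$, and prefix notation gives an exponential upper bound. By Fekete's lemma there is a finite $\gamma$ such that

$$\gamma^je^{-o(n)}\le a_j\le\gamma^j\qquad\text{uniformly for }j\le n.$$

Our assumption on the library gives $a_j\ge2$ for $j\ge2$, so $\gamma>1$.

When all training programs have size $n$, substitution exchanges only subprograms of equal size. So every program in the closure has size $n$, and the subprograms in a category have a common size.

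### D.1 Below the threshold

Put $\eta=\varepsilon/(2d)$ and $R=\lceil1/\varepsilon\rceil$. Call a subprogram *large* if its size is at least $\eta n$, and *small* otherwise.

Merge the root of each large subprogram with its small children into one compound symbol. A compound symbol contains at most $1+d\eta n$ operations. Each program becomes a tree of compound symbols with at most $1/\eta$ leaves.

Let $\mathrm{cl}^*$ be closure over this alphabet, which allows substitution of large subprograms only. Appendix A applies to it.

**Step 1: rule counts.** Let $A$ be a nonempty set of at most $3R$ programs of size $n$. For $w\in\mathrm{cl}^*(A)$, let $\nu(w)$ be the vector counting its rules. We have

$$\nu(s'[p])=\nu(s[p])-\nu(s[p'])+\nu(s'[p']).$$

So every $\nu(w)$ lies in the affine span of $\nu(A)$. In particular, every rule occurs in $A$.

Choose one default rule producing each category. Recursion on size then gives each category a default subprogram. For each non-default rule $e$, take a context for its output category. Fill it once with $e$ applied to default subprograms, and once with the default subprogram of that category.

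The two count vectors differ by $1$ at $e$, and by $0$ at every other non-default rule. These differences are linearly independent, so

$$\#\text{rules}-\#\text{categories}\le|A|-1.\tag{11}$$

**Step 2: boundedly many pieces.** Call a category *plain* if exactly one rule produces it and it fills exactly one input port among all the rules.

Each rule occurs in $A$, and each tree has at most $1/\eta$ leaves. So the rules have at most $\#\text{rules}+|A|/\eta$ input ports in total. Every category is produced by some rule, and every category except the root one fills some input port. By (11), at most $|A|(2+1/\eta)$ non-root categories fail to be plain.

A category occurs at most $1/\eta$ times in one program, because its occurrences are disjoint large subtrees. Cutting all internal edges that are not plain therefore makes at most $B=3R(2+1/\eta)/\eta$ cuts per program.

Across a plain edge, either rule determines the other. So the rule at a node determines its entire piece and its position in that piece. Two distinct nodes with the same rule thus lie in distinct, identical pieces.

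**Step 3: counting.** Call a list of $r$ programs *$v$-redundant* if at most $B$ cuts per program leave pieces such that those occurring only once have total size at most $v$. The distinct pieces then have total size at most $(rn+v)/2$.

A piece of size $j$ is one of at most $\gamma^j$ programs, with boundedly many leaves marked as holes. For bounded $r$, there are $n^{O(1)}$ choices of sizes, holes and assembly. Hence the number of $v$-redundant lists is at most

$$n^{O(1)}\gamma^{(rn+v)/2}.\tag{12}$$

**Step 4: every derived program needs few examples.** Let $S^+$ consist of $m+1$ independent uniform programs. For $w\in\mathrm{cl}^*(S^+)$, let $\rho(w)$ be the least size of a set $A\subseteq S^+$ with $w\in\mathrm{cl}^*(A)$.

The value of $\rho$ on the result of a substitution is at most the sum of its values on the three premises. So if some program has $\rho\ge R$, the first such program in a derivation has $R\le\rho\le3R$.

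Take a minimal $A$ for this program $w$. Every rule of $w$ occurs in $A$. By Lemma A.2, every other rule occurs at least twice in $A$. Thus the list $(A,w)$ is $0$-redundant. By (12), the probability of this event is at most

$$\sum_{r=R}^{3R}\Big(\frac{m+1}N\Big)^rN^{(r+1)/2+o(1)}\le N^{-1/2+o(1)}.$$

**Step 5: no near-duplicates.** Suppose that $\rho<R$ throughout $\mathrm{cl}^*(S^+)$. Suppose also that this set contains distinct programs $w,w'$ that differ only inside one small subprogram. Both lie in $\mathrm{cl}^*(A)$ for some $A\subseteq S^+$ with $|A|\le2R$.

The two programs differ in exactly one compound symbol. At each edge of the compound tree they share either the subprogram or the context, so all their categories agree. Hence $\nu(w)-\nu(w')$ is nonzero and is supported on two rules.

Write this difference as a linear combination of the vectors $\nu(z)$, $z\in A$. Let $A'$ be the nonempty set of programs with nonzero coefficients. Apart from those two rules, each rule occurring in $A'$ occurs in at least two of its members. So $A'$ is $(2+2d\eta n)$-redundant. By (12), the probability of this event is at most

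$$\sum_{r=1}^{2R}\Big(\frac{m+1}N\Big)^rN^{r/2+d\eta+o(1)}\le N^{-\varepsilon/2+o(1)}.$$

**Step 6: the test program.** Start at the root of the test program $w$. Repeatedly enter the largest child, breaking ties to the left, until the subprogram is small. Its size is at least $(\eta n-1)/d$, which is at least $2$ for large $n$. Replace it by its successor in a fixed cyclic order on the programs of that size.

This defines a bijection $w\mapsto w'$ without fixed points. Hence $S^+=S\cup\{w'\}$ is an independent uniform sample.

Outside the events of Steps 4 and 5, $\mathrm{cl}^*(S^+)$ has no near-duplicates. All substitutions of small subprograms are then trivial, so $\mathrm{cl}(S)=\mathrm{cl}^*(S)$. This set cannot contain $w$, because $w'\in S^+$. This proves (a).

### D.2 Above the threshold

The closure is monotone in $S$, so it suffices to treat a sample of Poisson size with mean $m/2$. Each program is then present independently, with probability $1-e^{-m/2N}$.

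A *type* consists of the programs with a given root symbol and given sizes of children. There are $n^{O(1)}$ types of size at most $n$. Each type of size $j$ has at least $\gamma^je^{-o(n)}$ members. Let $x$ be $m/2N$ times the least number of members of a type of size $j$.

Fix two types of size $j$, possibly equal. Consider the $a_{n-j}$ contexts of size $n-j$ whose hole is the leftmost leaf. Different contexts give disjoint sets of programs. Each context fails to appear with both types with probability at most

$$1-(1-e^{-x})^2\le e^{-\min(x,x^2)/4}.$$

Moreover,

$$a_{n-j}\min(x,x^2)\ge\min(m,m^2/N)\,e^{-o(n)}\ge N^{2\varepsilon-o(1)}.$$

By independence and a union bound, with probability tending to one, every two types of equal size share a context in $S$.

On this event, we show by induction that all programs of size $j$ lie in one category. This is clear for $j=0$. In the induction step, substituting children one at a time shows that a context which accepts one member of a type accepts them all. The shared contexts then join all types of size $j$. Taking $j=n$ proves (b). ∎

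## Appendix E: Proof of Theorem 6.1

**(a)** A program of size at most $n$ has at most $1+(d-1)n$ leaves. Each logit of a column is therefore a polynomial of degree at most $dn+2$ in $P$ variables. These polynomials lie in a space of dimension at most $D$.

The sparse network applies one linear functional to all of them, namely $K^{-1/2}$ times the sum of the evaluations at $\theta^1,\dots,\theta^K$. Solving a program amounts to at most $q^{dn+2}$ affine inequalities in this functional.

Affine half-spaces have VC dimension at most $D+1$. By Sauer's lemma, the number of possible patterns of solved and unsolved programs among any $2m$ programs is at most

$$\Gamma=(2mq^{dn+2}+1)^{D+1}.$$

We use the double-sampling bound of Blumer et al. (1989). For $m\ge8/\varepsilon$, it states that the probability that some hypothesis has no training errors but has error above $\varepsilon$ is at most $2\Gamma\,2^{-\varepsilon m/2}$. Since $\log D=O(n)$, the stated sample size makes this at most $\delta$.

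**(b)** The argument is of the kind used in the kernel regime (Jacot et al., 2018). Let $F_\theta$ be the array of training logits of one column, and let $W$ be the span of all such arrays. The array $Y$ of one-hot labels lies in $W$, because a column with $b\ge q$ can use the teacher's indicator tensors.

Choose $\vartheta_1,\dots,\vartheta_k$ such that the arrays $F_{\vartheta_i}$ form a basis of $W$. Take $\rho>0$ small enough that the balls of radius $2\rho$ around these points are disjoint, and that any choice of one point $\vartheta_i'$ from each ball still gives a basis. Shrinking $\rho$ if necessary, the coefficients of $Y$ in these bases are uniformly bounded.

Since $F_\theta$ is linear in the readout, $|\langle\zeta,F_\theta\rangle|\le\|\theta\|\,\|\nabla_\theta\langle\zeta,F_\theta\rangle\|$. So there is $\kappa>0$ such that, for every such choice and every array $\zeta$,

$$\sum_i\big\|\nabla\langle\zeta,F_{\vartheta_i'}\rangle\big\|^2\ge\kappa\langle\zeta,Y\rangle^2.\tag{13}$$

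By the law of large numbers there is $c>0$ such that, with probability tending to one, at least $cK$ disjoint $k$-tuples of columns start within $\rho$ of $(\vartheta_1,\dots,\vartheta_k)$, coordinate by coordinate.

The initial logits have mean zero and variances independent of $K$. So $\mathcal L(0)\le L_0$ with probability at least $1-\delta/2$, for some constant $L_0$. By (4), at most $tL_0/\rho^2$ columns have moved farther than $\rho$ at time $t$.

Thus, on any fixed time interval and for large $K$, at least $cK/2$ tuples satisfy (13). Taking $\zeta=\partial\mathcal L/\partial F$,

$$-\dot{\mathcal L}=\frac1K\sum_j\big\|\nabla\langle\zeta,F_{\theta^j}\rangle\big\|^2\ge\frac{c\kappa}2\langle\zeta,Y\rangle^2.$$

Here $-\langle\zeta,Y\rangle=\sum_zq^{-\ell(z)}\sum_x(1-\pi_{z,x})$, where $\pi_{z,x}$ is the probability assigned to the correct answer.

Choose $L_1>0$ so small that $\mathcal L<L_1$ forces every training margin above $1$. While $\mathcal L\ge L_1$, some example has cross-entropy at least $L_1/|S|$, so $|\langle\zeta,Y\rangle|$ is bounded below. The loss therefore decreases at a rate bounded below independently of $K$. It falls below $L_1$ by a fixed time $t_0$, and stays there because it is nonincreasing. ∎
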